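# A Short Proof that SARSA(0) and V(0) Converge to a Region

Claude

*Autonomous unpublished manuscript*

## Abstract

When SARSA(0) is combined with a linear function approximator, its weights need not settle at a point. Gordon showed that they nevertheless converge with probability 1 to a bounded region, as do the weights of V(0). This paper gives a short, self-contained proof of his theorem. The proof uses a telescoping sum along each trajectory, the inequality $\log z\le z-1$, and the convergence of a martingale with bounded second moments. It needs no matrices, fixed points or stochastic approximation theorems. It covers both immediate and end-of-trajectory updates, and it also lets SARSA(0) change its policy in the middle of a trajectory.

## 1 Introduction

Linear temporal-difference learning converges when it evaluates one fixed policy [1, 2]. Control algorithms behave less well: $Q$-learning can diverge [3], and SARSA(0) can switch among policies forever [4]. Gordon [5] proved that trajectory-based SARSA(0) and V(0) are at least stable, in that their weights converge with probability 1 to a fixed bounded region.

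His proof writes the expected update in terms of transition and visitation matrices, and takes from Sutton [1] the fact that the resulting matrix is positive definite. It then compares the fixed points of the different policies, builds a truncated potential with a Lipschitz gradient, and applies a convergence theorem of Polyak and Tsypkin [6]. The present paper proves the same theorem without these steps. A scalar identity replaces the matrix analysis, and a logarithm reduces the stochastic part to the convergence of two scalar series. The one result we quote is that a martingale with uniformly bounded second moments converges with probability 1 [7, §12.1].

The later results that we know of have different hypotheses. They project the weights [8], need policies that vary continuously with the weights [8, 9, 10], or sample states from stationary distributions [11]. The closest general tool is due to Liu, Xie and Zhang [12], who obtain convergence to a bounded set by applying the Robbins–Siegmund theorem to a truncated potential much like Gordon's. They need a bound on each increment that is known before the step is taken. No such bound is available here, since rewards and trajectory lengths may be unbounded.

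Like Gordon's, our region is too large to say anything about the quality of the learned policy. We also keep his assumption that the learning rate is constant within a trajectory. For SARSA(0), however, we do not need the policy to be constant as well.

Each ingredient below has a precedent, and the contribution is their combination. The telescoping sum is a sample-path version of the Dirichlet form identity, which Ollivier [13] and Liu and Olshevsky [14] applied to the expected TD update. Schapire and Warmuth [15] analyzed a variant of TD along individual sequences. Taking the logarithm of the norm is classical for linear stochastic systems [16], and summing from the last visit to a set is standard in stochastic approximation [17]. The observation that immediate and deferred updates differ only at second order comes from [18], by way of [5].

## 2 The algorithms

We work in the setting of [5]. A Markov decision process has finite sets $S$ of states and $A$ of actions, a terminal state $T$, and a start distribution. Given the past, the reward and next state have a distribution that depends only on the current state and action. Each reward has second moment at most $\sigma^2$. Every state is reachable, and every policy is proper, meaning that it leads to $T$ with probability 1. Rewards are undiscounted.¹

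SARSA(0) uses the approximation $Q(s,a)=x(s,a)\cdot w$, and V(0) uses $V(s)=x(s)\cdot w$. In both cases the approximator has full rank: the finitely many feature vectors $x$ span the weight space. The terminal state has feature vector $0$.

A trajectory of $N$ steps supplies rewards $r_0,\dots,r_{N-1}$ and feature vectors $x_0,\dots,x_N$, with $x_N=0$. These are the features of the successive state-action pairs for SARSA(0), and of the successive states for V(0). With learning rate $\alpha$, either algorithm moves its weights from $w$ to $w'$ by

$$
u_0=w,\qquad u_{k+1}=u_k+\alpha\big(r_k+(x_{k+1}-x_k)\cdot y_k\big)\,x_k,\qquad w'=u_N. \tag{1}
$$

Here $y_k=u_k$ if updates take effect immediately, and $y_k=w$ if they are deferred to the end of the trajectory. We allow both.

Trajectory number $t$ takes $w_t$ to $w_{t+1}$ using the rate $\alpha_t\ge0$. The rates are fixed in advance, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. We may assume that every feature vector has Euclidean norm $\|x\|\le1$, because (1) is preserved when $x,w,\alpha$ are replaced by $x/B,\,Bw,\,B^2\alpha$.

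It remains to say how actions are chosen. Trajectory-based SARSA(0) follows an $\epsilon$-greedy policy for $w_t$ throughout trajectory $t$, where $\epsilon>0$ is fixed. We use only the consequence that, given the past, every action has probability at least $\epsilon/|A|$. Ties may therefore be broken in any way, and the policy may even be recomputed at every step.

V(0) chooses a policy from a fixed finite set before each trajectory, in any manner depending on the past, and follows it until $T$. As in [5], each of these policies reaches every state with positive probability.²

## 3 The result

Two observations drive the proof. First, if the rewards are left out, the deferred update from a whole trajectory never has a positive inner product with the weights, whatever actions were taken. On average this inner product is negative and quadratic in $\|w\|$, while the rewards contribute only a linear term. Second, the noise in an update is proportional to the size of the weights. On a logarithmic scale its variance is therefore bounded, and we can sum it before knowing that the weights are stable.

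**Theorem 1** *For each of SARSA(0) and V(0), under the assumptions of Section 2, there is a constant $C$, independent of the initial weights and the learning rates, such that with probability 1*

$$\limsup_{t\to\infty}\|w_t\|\le C.$$

*In other words, the weights converge to the ball of radius $C$ about the origin. So do the intermediate weights computed within trajectories.*

PROOF: Consider one trajectory, starting from weights $w$. Put $v_k=x_k\cdot w$ and $m=\sqrt{1+\|w\|^2}$, and define

$$
g=\sum_{k<N}(r_k+v_{k+1}-v_k)\,x_k,\qquad D=\sum_{k<N}(v_k-v_{k+1})^2,\qquad Y=\sum_{k<N}(2+|r_k|).
$$

Thus $\alpha g$ is the deferred update. Summing the identity $2v_k(v_{k+1}-v_k)=v_{k+1}^2-v_k^2-(v_k-v_{k+1})^2$ and using $v_N=0$, we get

$$
w\cdot g=\sum_{k<N}r_kv_k-\tfrac12v_0^2-\tfrac12D\ \le\ Y\|w\|-\tfrac12D. \tag{2}
$$

Let $\xi=(w\cdot g)/m^2$. The $k$th term of $g$ has norm at most $(2+|r_k|)m$, so $|\xi|\le Y$.

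Now attach the subscript $t$ to the quantities for trajectory $t$, and let $E_t$ denote expectation given everything before that trajectory. Lemma 2, below, provides constants $K,c>0$ with $E_tY_t^2\le K^2$ and $E_tD_t\ge2c\|w_t\|^2$. So $\mu_t=E_t\xi_t$ is always at most $K$, and by (2),

$$
\mu_t\le\frac{K\|w_t\|-c\|w_t\|^2}{1+\|w_t\|^2}\le-\frac c4\qquad\text{whenever }\|w_t\|>C:=1+\frac{2K}{c}. \tag{3}
$$

The series $\sum_t\alpha_t^2Y_t^2$ converges with probability 1, because its expectation is at most $K^2\sum_t\alpha_t^2$. So does $\sum_t\alpha_t(\xi_t-\mu_t)$, because its partial sums form a martingale whose second moments obey the same bound. Fix an outcome for which both series converge. Then $\alpha_tY_t\to0$, so Lemma 1, below, shows that for all large $t$

$$
\log m_{t+1}\le\log m_t+\alpha_t\mu_t+e_t, \tag{4}
$$

where the numbers $e_t=\alpha_t(\xi_t-\mu_t)+4\alpha_t^2Y_t^2$ have a convergent sum.

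If $\|w_t\|>C$ for all large $t$, then (3), (4) and $\sum_t\alpha_t=\infty$ force $\log m_t\to-\infty$, although $m_t\ge1$. Hence $\|w_t\|\le C$ infinitely often, and the last time $\tau\le t$ with $\|w_\tau\|\le C$ tends to infinity with $t$. Sum (4) from $\tau$ to $t-1$. Since $\mu_j<0$ for $\tau<j<t$, we obtain

$$
\log m_t\le\log\sqrt{1+C^2}+K\alpha_\tau+\sum_{\tau\le j<t}e_j .
$$

The last two terms tend to $0$, so $\limsup_t\|w_t\|\le C$. By Lemma 1 again, the intermediate weights of trajectory $t$ eventually lie within $2\alpha_tY_tm_t$ of $w_t$, and this distance tends to $0$. $\square$

The first lemma is a deterministic statement about a single trajectory. We keep the notation above and write $m'=\sqrt{1+\|w'\|^2}$.

**Lemma 1** *If $\alpha Y\le\frac12$, then $\|u_k-w\|\le2\alpha Ym$ for all $k\le N$, and*

$$\log m'\le\log m+\alpha\xi+4\alpha^2Y^2.$$

PROOF: Let $\Delta=\max_{k\le N}\|u_k-w\|$. Replacing $y_k$ by $w$ changes each increment in (1) by at most $2\alpha\Delta$, for a total of at most $2N\alpha\Delta\le\alpha Y\Delta$. After the replacement, the increments add up to $\alpha g$, and their norms add up to at most $\alpha Ym$. Therefore $\Delta\le\alpha Ym+\alpha Y\Delta$, which gives $\Delta\le2\alpha Ym$. It follows that $h=w'-w$ satisfies $\|h\|\le2\alpha Ym$ and $\|h-\alpha g\|\le2\alpha^2Y^2m$. Applying $\log z\le z-1$ to $z=(m'/m)^2$,

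$$
\log\frac{m'}{m}\le\frac{w\cdot h+\frac12\|h\|^2}{m^2}\le\alpha\xi+2\alpha^2Y^2+2\alpha^2Y^2.\qquad\square
$$

The second lemma is the only place where the dynamics and the choice of actions matter.

**Lemma 2** *There are constants $K,c>0$, independent of the initial weights and the learning rates, such that $E_tY_t^2\le K^2$ and $E_tD_t\ge2c\|w_t\|^2$ for all $t$.*

PROOF: There are an integer $n$ and a number $p\in(0,1)$ such that, whatever has happened so far:

- (a) on arriving at any state, the agent has probability at least $p$ of reaching $T$ within $n$ more steps;
- (b) for each feature vector $x$, a new trajectory has probability at least $p$ of containing $x$ and having $N\le n$.

For any one policy of V(0), and for the uniformly random policy in the case of SARSA(0), this follows from properness and reachability, since there are finitely many states and features. For V(0), take the largest $n$ and the smallest $p$ among its finitely many policies. For SARSA(0), multiply the uniform policy's $p$ by $\epsilon^n$, since each action is at least $\epsilon$ times as likely as under that policy.

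By (a), the event $N>k$ has conditional probability at most $(1-p)^{\lfloor k/n\rfloor}$. This event is decided before $r_k$ is drawn, so the triangle inequality in $L^2$ gives

$$
\sqrt{E_tY_t^2}\le\sum_{k\ge0}(2+\sigma)(1-p)^{\lfloor k/n\rfloor/2}=:K<\infty .
$$

On the event in (b), $x\cdot w_t$ equals some $v_j=\sum_{j\le k<N}(v_k-v_{k+1})$, so $(x\cdot w_t)^2\le nD_t$ by the Cauchy–Schwarz inequality. Hence $E_tD_t\ge(p/n)\max_x(x\cdot w_t)^2$. Because the features span the weight space, $\max_x|x\cdot w|$ is a norm, and so is at least a positive constant times $\|w\|$. This gives $c$. $\square$

## Footnotes

¹ A discount factor $\gamma<1$ may be treated as a probability $1-\gamma$ of terminating at each step, in which case nothing changes. If instead $\gamma$ multiplies $x_{k+1}$ in (1), write $\gamma v_{k+1}$ for $v_{k+1}$ in $g$ and $D$. The inequality in (2) still holds, because $2v_k(\gamma v_{k+1}-v_k)\le v_{k+1}^2-v_k^2-(v_k-\gamma v_{k+1})^2$. In Lemma 2, use $v_j=\sum_{j\le k<N}\gamma^{k-j}(v_k-\gamma v_{k+1})$. The rest of the proof is the same.

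² Gordon states the assumption in this form at the end of the proof of his Lemma 2. It cannot simply be dropped. In a lookup table, if a state is visited once, with a Gaussian reward, and never again, then its final weight exceeds any given bound with positive probability.
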